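# Pseudo-concave Bandits without Submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pasteris, Rumi, Vitale and Cesa-Bianchi (2024) introduced pseudo-concave set functions and proved bandit regret bounds for those that are also submodular. We ask what pseudo-concavity guarantees on its own, when arms may be strong complements. For a learner choosing $M$ of $K$ arms, the answer is the approximation ratio $\beta_M=(M-1)/(MH_M-1)\sim1/\ln M$, where $H_M$ is the harmonic number. This ratio is attainable with regret $\widetilde{\mathcal O}(\sqrt{MKT})$ over $T$ trials, and no larger ratio is, whatever the running time. The same ratio is attainable under every matroid constraint of rank $M$, given one extra evaluation per trial. A fraction $\ln2-o(1)$ of it is attainable without that evaluation. Our main tool is a new rounding theorem: any fractional base of a matroid can be rounded obliviously to a random base that is as good as $M$ independent draws for all pseudo-concave functions at once. This property characterizes matroids.

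## 1 INTRODUCTION

A video service features $M$ of its $K$ titles for each visitor and records only the visitor's total engagement. Some visitors are content with any one title from a private list. Others want to complete a series, and value an episode more when the other episodes are on offer. Rewards of the first kind are submodular, and rewards of the second kind are not.

Pasteris et al. (2024) treat the first kind with an algorithm, MSE3, that draws its $M$ arms independently from a learned distribution $q$. Their analysis uses two assumptions. *Pseudo-concavity* makes the expected reward $\Phi(q)$ concave, so that the best $q$ can be learned. A mild relaxation of submodularity then shows that the best $q$ earns a fraction $1-(1-1/M)^M$ of the optimum. The first assumption does not imply the second: it also holds for rewards that favour completing a series. We ask whether it suffices on its own.

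We show that it does, with ratio
$$\beta_M:=\frac{M-1}{MH_M-1},\qquad\text{where }H_n:=\sum_{i=1}^n\frac1i\text{ and }H_0:=0 .$$
MSE3 attains this ratio with regret $\widetilde{\mathcal O}(\sqrt{MKT})$. No learner with such a regret bound attains a larger one. For large $M$ and $K\ge M^3$, improving the ratio by any constant factor takes $K^{\Omega(M)}$ trials. These lower bounds need no complexity assumption.

The question is harder under a matroid constraint, such as quotas on genres, because independent draws are then infeasible and must be rounded. The analyses of pipage and swap rounding rely on convexity of the multilinear extension along the directions $e_i-e_j$, which is equivalent to submodularity. We give a rounding procedure that relies only on concavity. From a point $x$ of the base polytope, and without seeing the reward function, it produces a base whose expected reward is at least $\Phi(x/M)$, up to an arbitrarily small error.

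It follows that matroid constraints cost nothing in the ratio if the learner may also evaluate one possibly infeasible set per trial. With strict bandit feedback, a different algorithm attains $(\ln2-o(1))\beta_M$. We do not know whether this constant loss is necessary.

We now outline the two main arguments. Fix a comparator $S$ and collect its elements in random order. Pseudo-concavity allows each missing element to become more valuable, but it forces the *sum* of their marginal values to be a supermartingale. The worst case is when this sum stays constant, and the coupon collector's harmonic sum results.

For the rounding, we fix one arm and draw the other $M-1$ from a distribution that is feasible for the contracted matroid. By concavity, this loses nothing if a certain directional derivative of $\Phi$ is nonnegative. We construct a long random sequence of such choices along which these derivatives telescope for every concave $\Phi$. We return a random member of the sequence and recurse.

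## 2 PSEUDO-CONCAVE FUNCTIONS

We write $\Delta_K$ for the probability simplex, $1_S$ for the indicator vector of $S$, $Q+i$ for $Q\cup\{i\}$, and $r(i\mid Q):=r(Q+i)-r(Q)$.

**Definition 2.1** (Pasteris et al., 2024). A function $r:2^{[K]}\to\mathbb R$ is *pseudo-concave* if $\sum_{i,j}z_iz_j\,r(Q\cup\{i,j\})\le0$ for every $Q\subseteq[K]$ and every $z\in\mathbb R^K$ with $z\cdot\mathbf 1=0$.

Our rounding theorem also covers rewards that count repeated arms. We identify a symmetric function $F:[K]^m\to\mathbb R$ with the multilinear form satisfying $F(e_{a_1},\dots,e_{a_m})=F(a_1,\dots,a_m)$. For a set $B$ of size $m$, we write $F(B)$ for the value on any ordering of $B$.

**Definition 2.2.** A symmetric function $F:[K]^m\to\mathbb R$ is *pseudo-concave* if $F(z,z,e_{a_3},\dots,e_{a_m})\le0$ for all $a_3,\dots,a_m\in[K]$ and all $z$ with $z\cdot\mathbf 1=0$. For $m=1$ there is no condition. We define $\Phi^F(q):=F(q,\dots,q)$.

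For $q\in\Delta_K$, the value $\Phi^F(q)$ is the mean of $F$ on $m$ independent draws from $q$. Its second derivative along $z$ is $m(m-1)F(z,z,q,\dots,q)$, so it is concave on $\Delta_K$. A pseudo-concave set function $r$ gives the pseudo-concave function $F(a_1,\dots,a_M)=r(\{a_1,\dots,a_M\})$, and we then write $\Phi^r$ for $\Phi^F$.

For a set function $r$, define the symmetric matrix
$$D^Q_{ij}:=r(j\mid Q+i)-r(j\mid Q).$$
Its diagonal entries are $-r(i\mid Q)$, and its rows indexed by $Q$ vanish. Submodularity restricts the signs of its off-diagonal entries, whereas pseudo-concavity restricts its eigenvalues.

**Lemma 2.3.** *If $D^Q\preceq0$ for every $Q$, then $r$ is pseudo-concave. Conversely, if $r$ is pseudo-concave and $Q\ne\emptyset$, then $D^Q\preceq0$, and for all $i,j$,*
$$r(i\mid Q)\ge0,\qquad r(j\mid Q+i)\le\tfrac32\,r(j\mid Q)+\tfrac12\,r(i\mid Q).\tag{1}$$

*Proof.* We have $D^Q_{ij}=r(Q\cup\{i,j\})-r(Q+i)-r(Q+j)+r(Q)$. Hence, when $z\cdot\mathbf 1=0$, the sum in Definition 2.1 equals $z^\top D^Qz$. This proves the first claim. If $s\in Q$, replacing an arbitrary $z$ by $z-(z\cdot\mathbf 1)e_s$ leaves $z^\top D^Qz$ unchanged, which proves the second. Taking $z=e_i$ and $z=e_i+e_j$ gives (1). ∎

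The class is closed under nonnegative combinations, and it contains all sum-max functions (Pasteris et al., 2024). Here are three examples that fail submodularity.

**Completing a collection.** For $C\subseteq[K]$, let $r(A)=H_{|C|}-H_{|C\setminus A|}$. When $n$ elements of $C$ are missing, each has marginal value $1/n$, so the last is worth $|C|$ times the first. On the missing elements, $D^Q$ has diagonal entries $-1/n$ and off-diagonal entries $1/(n(n-1))$. It is diagonally dominant and hence negative semidefinite.

**Pairwise synergies.** Let $J$ be symmetric and entrywise nonnegative, with zero diagonal and $J\preceq\operatorname{diag}(w)$. The function $r(A)=w\cdot1_A+\frac12 1_A^\top J1_A$ is pseudo-concave, since $D^Q\preceq J-\operatorname{diag}(w)$ on the coordinates outside $Q$.

**Diversity.** Let $\rho$ be a distance of negative type, meaning that $z^\top\rho z\le0$ whenever $z\cdot\mathbf 1=0$. Euclidean distances are an example. Then $F(a_1,\dots,a_M)=\sum_{i<j}\rho(a_i,a_j)$ satisfies Definition 2.2. For $|S|=M$ we have
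$$\Phi^F(1_S/M)=(1-1/M)F(S).\tag{2}$$

## 3 ADDITIONAL RELATED WORK

The closest work is Pasteris et al. (2024), from which we take MSE3 and its regret bound against a fixed distribution (Lemma 6.1). Concavity of sampling schemes for sums of matroid rank functions appeared earlier in mechanism design (Dughmi et al., 2011; Dughmi, 2011). For general monotone submodular bandits, Nikolaou and Terzi (2026) obtain $\sqrt T$ regret under a cardinality constraint. Wan and Zhang (2026) and Quinn and Aggarwal (2026) obtain $T^{2/3}$ regret under matroid constraints. These guarantees do not cover general pseudo-concave rewards.

Lemma 6.2 shows that, relative to nonempty sets, pseudo-concave functions have submodularity ratio at least $\gamma=1/H_M$ in the sense of Das and Kempe (2011). For this $\gamma$, the offline greedy guarantee $1-e^{-\gamma}$ is asymptotic to $\beta_M$. Under a matroid constraint, the offline guarantee $(1+1/\gamma)^{-2}$ of Chen et al. (2018) is only of order $1/\ln^2M$.

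Pipage rounding (Calinescu et al., 2011) and swap rounding (Chekuri et al., 2010) are lossless for submodular functions. Si Salem et al. (2024) combine such rounding with online convex optimization, and Theorem 5.2 follows that template.

Our rounding inequality is in the spirit of Hoeffding's (1963) comparison of sampling with and without replacement. Two special cases follow from the log-concavity of basis generating polynomials (Anari et al., 2018): diversity, and the functions $-\prod_jz_{a_j}$ with $z\ge0$. Our proof covers the whole class and does not use log-concavity. For diversity the resulting ratio is $1-1/M$. Cevallos et al. (2016) lose $\mathcal O(\ln M/M)$ when rounding the same concave program, and Cevallos et al. (2017) lose $\mathcal O(1/M)$ by local search.

## 4 MAIN RESULT

An oblivious adversary fixes pseudo-concave set functions $r_1,\dots,r_T$, whose values on sets of size at most $M$ lie in $[0,1]$. On trial $t$:

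1. The learner chooses $A_t\subseteq[K]$ with $|A_t|\le M$.
2. The learner earns and observes $r_t(A_t)$.

Let
$$R:=\sqrt{2M(K+M-1)T\ln K}.$$
We state MSE3 over a closed convex set $\mathcal P\subseteq\Delta_K$ containing a strictly positive vector. For $\mathcal P=\Delta_K$ it is the original algorithm without costs, up to a factor two in the learning rate.

> **Algorithm 1: MSE3 over $\mathcal P$**
>
> Set $\eta:=2\ln(K)/R$, and let $p_1$ maximize entropy over $\mathcal P$. For $t=1,\dots,T$:
>
> 1. Draw $a_1,\dots,a_M$ independently from $p_t$. Let $n_i$ be the number of draws equal to $i$.
> 2. Set $A_t:=\{a_1,\dots,a_M\}$ and observe $r_t(A_t)$.
> 3. Set $\ell_{t,i}:=(1-r_t(A_t))\,n_i/p_{t,i}$ for all $i$.
> 4. Let $p_{t+1}$ minimize $\eta\,p\cdot\ell_t+\mathrm{KL}(p\,\|\,p_t)$ over $p\in\mathcal P$.

For $k\ge2$, let $X$ be the number of elements of $[k]$ missed by $M$ independent uniform draws, and define
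$$\beta(k,M):=1-\frac{\mathbb E[H_X]}{H_{k-1}}.$$
The corresponding ratio for submodular rewards is $1-\mathbb E[X]/k$.

**Theorem 4.1.** *For every $S\subseteq[K]$ of size $k\ge2$, MSE3 over $\Delta_K$ satisfies*
$$\sum_t\mathbb E[r_t(A_t)]\ge\beta(k,M)\sum_tr_t(S)-R.$$
*Moreover, $\beta(M,M)=\beta_M$ for $M\ge2$, and $\beta(k,M)\ge1-ke^{-M/k}$.*

*Proof.* See Section 6. ∎

In particular, $M\ge k\ln(kT)$ draws give regret at most $R+1$ against the best set of size $k$, with no approximation factor.

We now show that $\beta_M$ is optimal. For $1\le d<M$, define
$$\beta_{M,d}:=\frac{M-1}{d-2+(M-d+1)H_{M-d+1}},$$
so that $\beta_{M,1}=\beta_M$.

**Theorem 4.2.** *Let $1\le d<M\le K$. Consider any learner, which may also evaluate one extra set of size at most $M$ on each trial. There are a pseudo-concave $r$, with values in $[0,1]$ on sets of size at most $M$, and a set $S$ of size $M$ with $r(S)=1$, such that when $r_t=r$ for all $t$,*
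$$\frac1T\sum_t\mathbb E[r(A_t)]\le\beta_{M,d}+2T\left(\frac{M^2}K\right)^{d+1}.$$

The proof is in Appendix B.

To interpret the bound, fix $M$ and take $T$ to be a small multiple of $K^{d+1}$. A regret bound $\mathcal O(K^aT^s)$ at any ratio above $\beta_{M,d}$ then requires $a\ge(d+1)(1-s)$. With $d=1$, this excludes regret $\widetilde{\mathcal O}(\sqrt{KT})$ at every ratio above $\beta_M$.

With $d=\lfloor cM\rfloor$ for a constant $c\in(0,1)$, we have $\beta_{M,d}=(1+o(1))\beta_M/(1-c)$. This gives the $K^{\Omega(M)}$ bound stated in the introduction.

## 5 MATROID CONSTRAINTS

The learner must now play independent sets of a matroid $\mathcal M$ on $[K]$, given by an independence oracle. We assume that $\mathcal M$ has rank $M\ge2$ and no loops.

The base polytope $P$ is the convex hull of the indicator vectors of the bases. For a non-loop $u$, let $P_u:=\{y\in P:y_u=1\}$. We keep the ground set $[K]$ when contracting, so that $u$ is a loop of $\mathcal M/u$ and the base polytope of $\mathcal M/u$ is $P_u-e_u$.

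> **Algorithm 2: ROUND$(\mathcal M,x)$**
>
> The input is a matroid of rank $m$ and a point $x$ of its base polytope $P$. Let $V$ be its set of non-loops. The parameters $\varepsilon$ and $N:=\lceil\varepsilon^{-2}\rceil$ are shared by all recursive calls.
>
> 1. If $m=1$, draw $u$ from $x$ and return $\{u\}$.
> 2. For each $u\in V$, let $y_{0,u}$ be any vertex of $P_u$.
> 3. For $n=0,\dots,N-1$ and each $u\in V$, find $y_{n+1,u}\in P_u$ and a distribution $\lambda_{n,u}$ on $V$ with
> $$\Big\|\,y_{n+1,u}-e_u-\sum_{v\in V}\lambda_{n,u}(v)\big((1-\varepsilon)y_{n,v}+\varepsilon x-e_v\big)\Big\|_1\le\varepsilon^2.$$
> 4. Fix any $u_N\in V$. For $n=N-1,\dots,0$, draw $u_n$ from $\lambda_{n,u_{n+1}}$.
> 5. Draw $n$ uniformly from $\{0,\dots,N-1\}$. Set $u:=u_n$ and $x':=y_{n,u}-e_u$.
> 6. Return $\{u\}\cup\mathrm{ROUND}(\mathcal M/u,x')$.

**Theorem 5.1.**

*(a) Let $x\in P$, $\delta\in(0,1]$ and $\varepsilon:=\delta/(10M^2K)$. ROUND runs in time polynomial in the input size and $1/\delta$. It returns a random base $B$ such that, for every pseudo-concave $F:[K]^M\to[0,1]$,*
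$$\mathbb E[F(B)]\ge\Phi^F(x/M)-\delta.$$

*(b) Let $\mathcal B$ be a nonempty family of $M$-subsets of $[K]$. Then $\mathcal B$ is the family of bases of a matroid if and only if, for every $x\in\operatorname{conv}\{1_B:B\in\mathcal B\}$, some distribution on $\mathcal B$ satisfies $\mathbb E[F(B)]\ge\Phi^F(x/M)$ for all pseudo-concave $F:[K]^M\to\mathbb R$.*

*Proof.* See Section 6. ∎

Suppose that the learner may evaluate one extra set of size at most $M$ per trial, earning nothing from it. The learner runs MSE3 over $\mathcal P=P/M$ and uses the extra evaluation for Step 2. It plays $B_t:=\mathrm{ROUND}(\mathcal M,Mp_t)$ with $\delta=1/T$.

**Theorem 5.2.** *This learner runs in time polynomial in $K$ and $T$. For every base $S$,*
$$\sum_t\mathbb E[r_t(B_t)]\ge\sum_t\Phi^{r_t}(1_S/M)-R-1\ge\beta_M\sum_tr_t(S)-R-1.$$

*Proof.* Theorem 5.1 gives $\mathbb E[r_t(B_t)\mid p_t]\ge\Phi^{r_t}(p_t)-1/T$. Sum over $t$, apply Lemma 6.1 with $q=1_S/M$, and then apply Lemma 6.3. ∎

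Theorem 4.2 shows that this ratio is optimal in the same feedback model. The first inequality also holds for the functions of Definition 2.2, with the drawn tuple evaluated in place of the set. By (2), it gives ratio $1-1/M$ for diversity.

Without the extra evaluation we lose a constant factor in the ratio, and the regret is larger. Let $W:=\sum_{j=2}^M1/(M+j+2)$, which tends to $\ln2$.

**Theorem 5.3.** *There is a polynomial-time learner that plays only independent sets $A_t$, observes only $r_t(A_t)$, and satisfies, for every base $S$,*
$$\sum_t\mathbb E[r_t(A_t)]\ge\frac W{H_M+W}\sum_tr_t(S)-\mathcal O\big((MK^2)^{1/3}T^{2/3}\big).$$

The proof is in Appendix C.

## 6 ANALYSIS

This section gives the steps leading to Theorems 4.1 and 5.1. The lemmas are proved in Appendix A.

We begin with the part of the analysis of Pasteris et al. (2024) that does not use submodularity.

**Lemma 6.1.** *For every $q\in\mathcal P$, MSE3 over $\mathcal P$ satisfies*
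$$\sum_t\mathbb E[\Phi^{r_t}(p_t)]\ge\sum_t\Phi^{r_t}(q)-R.$$

It remains to compare the uniform distribution on $S$ with $S$ itself. The following lemma takes the place of diminishing returns.

**Lemma 6.2.** *Let $r$ be pseudo-concave, $Q\ne\emptyset$, and $n:=|S\setminus Q|$. Add the elements of $S\setminus Q$ to $Q$ in uniformly random order, and let $g_s$ be the expected gain of addition number $s+1$. Then $(n-s)g_s$ is nonnegative and nonincreasing for $0\le s<n$. In particular,*
$$r(Q\cup S)-r(Q)\le H_n\sum_{i\in S}r(i\mid Q).$$

Expected gains therefore grow no faster than they do when completing a collection. This determines the worst case for independent draws.

**Lemma 6.3.** *Let $|S|=k\ge2$, and let $r$ be pseudo-concave and nonnegative on singletons. Then $\Phi^r(1_S/k)\ge\beta(k,M)\,r(S)$. Moreover, $\beta(k,k)=\beta_k$ and $\beta(k,M)\ge1-ke^{-M/k}$.*

Since $\mathbb E[r_t(A_t)\mid p_t]=\Phi^{r_t}(p_t)$, Lemmas 6.1 and 6.3 prove Theorem 4.1.

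We now turn to the rounding. The next lemma is where the exchange property of matroids enters. Applied with $z_v=(1-\varepsilon)y_{n,v}+\varepsilon x$, it shows that Step 3 of ROUND has a solution with zero error.

**Lemma 6.4.** *Let a matroid of positive rank have base polytope $P$ and set of non-loops $V$. For any points $z_v\in P$, $v\in V$, and any $u\in V$, the set $\operatorname{conv}\{z_v-e_v:v\in V\}$ meets $P_u-e_u$.*

Step 3 moves each point $y_{n,v}-e_v$ slightly in the direction $x-y_{n,v}$ and then takes averages. By concavity, a loss from fixing $v$ forces this move to increase $\Phi^F$, to first order. Averaging cannot decrease the mean of a concave function. As $\Phi^F$ is bounded, the average loss along the sequence must be small.

**Lemma 6.5.** *Let $m\ge2$ and $\varepsilon\le1/K$. Let $(u,x')$ be the pair chosen in Step 5 of ROUND, and put $q':=x'/(m-1)$. For every pseudo-concave $F:[K]^m\to[0,1]$,*
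$$\mathbb E[F(e_u,q',\dots,q')]\ge\Phi^F(x/m)-10mK\varepsilon.$$

The function $F(e_u,\cdot)$ is again pseudo-concave, so the lemma can be iterated. Appendix A.6 completes the proof of Theorem 5.1.

## 7 FUTURE WORK

For matroids with strict bandit feedback, we have placed the best ratio between $(\ln2-o(1))/\ln M$ and $(1+o(1))/\ln M$. What is the right constant, and can it be attained with $\sqrt T$ regret? Our rounding procedure is polynomial but slow. Does the maximum-entropy distribution on bases with mean $x$ satisfy the same inequality? Finally, what ratio does pseudo-concavity give under the intersection of two matroids, where Theorem 5.1(b) rules out lossless oblivious rounding in general?

## A ANALYSIS PROOFS

### A.1 Lemma 6.1

For nonnegative losses, the standard bound for entropic mirror descent is
$$\sum_t(p_t-q)\cdot\ell_t\le\frac{\mathrm{KL}(q\,\|\,p_1)}\eta+\frac\eta2\sum_t\sum_ip_{t,i}\ell_{t,i}^2 .$$
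Since $p_1$ maximizes entropy over $\mathcal P$, we have $\mathrm{KL}(q\,\|\,p_1)\le\ln K$.

Condition on $p_t$, and let $F_t$ be the tuple function of $r_t$. Summing over the $M$ draws gives
$$\mathbb E[\ell_{t,i}]=M\big(1-F_t(e_i,p_t,\dots,p_t)\big)=M-\partial_i\Phi^{r_t}(p_t).$$
By concavity,
$$\mathbb E[(p_t-q)\cdot\ell_t]=(q-p_t)\cdot\nabla\Phi^{r_t}(p_t)\ge\Phi^{r_t}(q)-\Phi^{r_t}(p_t).$$
Also $\mathbb E[n_i^2]=Mp_{t,i}+M(M-1)p_{t,i}^2$, so $\mathbb E\sum_ip_{t,i}\ell_{t,i}^2\le M(K+M-1)$. Substituting the value of $\eta$ proves the lemma. ∎

### A.2 Lemma 6.2

Let $\sigma(A):=\sum_{j\in S}r(j\mid A)$. For nonempty $A$, Lemma 2.3 with $z=1_{S\setminus A}$ gives
$$\sum_{i\in S\setminus A}\big(\sigma(A+i)-\sigma(A)\big)=z^\top D^Az\le0 .$$
Let $Q_s$ be the set after $s$ additions. The display shows that $\mathbb E[\sigma(Q_s)]$ is nonincreasing, and (1) shows that it is nonnegative.

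The next element is uniform among the $n-s$ missing ones, so $(n-s)g_s=\mathbb E[\sigma(Q_s)]$. Finally,
$$r(Q\cup S)-r(Q)=\sum_{s<n}g_s\le\sigma(Q)\sum_{s<n}\frac1{n-s}=H_n\,\sigma(Q).\qquad∎$$

### A.3 Lemma 6.3

Let $\bar r_s$ be the mean of $r$ over the $s$-subsets of $S$. For $1\le s<k$, put $b_s:=(k-s)(\bar r_{s+1}-\bar r_s)$. Applying Lemma 6.2 with $Q=\{i\}$ and averaging over $i\in S$ shows that $b_s$ is nonincreasing.

Let $Z$ be the set formed by $M$ independent uniform draws from $S$. Given its size, $Z$ is a uniform subset of $S$, so
$$\Phi^r(1_S/k)=\bar r_1+\sum_{s=1}^{k-1}\frac{b_s\,\mathbb P[|Z|>s]}{k-s}.$$
Both $b_s$ and $\mathbb P[|Z|>s]$ are nonincreasing, and the weights $1/(k-s)$ sum to $H_{k-1}$. By Chebyshev's sum inequality, the last sum is at least
$$\frac1{H_{k-1}}\left(\sum_{s=1}^{k-1}\frac{\mathbb P[|Z|>s]}{k-s}\right)\left(\sum_{s=1}^{k-1}\frac{b_s}{k-s}\right)=\frac{H_{k-1}-\mathbb E[H_{k-|Z|}]}{H_{k-1}}\,\big(r(S)-\bar r_1\big).$$
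The fraction is $\beta(k,M)\in[0,1]$. Since $\bar r_1\ge0$, the first claim follows.

When $j\ge1$ elements are missing, one more draw reduces the harmonic number of the missing count by $(j/k)(1/j)=1/k$ in expectation. After the first draw $k-1$ elements are missing, and at least one is missing before each of draws $2,\dots,k$. Hence
$$\beta(k,k)=\frac{k-1}{kH_{k-1}}=\frac{k-1}{kH_k-1}.$$
The last claim follows from $\mathbb E[H_X]\le\mathbb E[X]\le ke^{-M/k}$ and $H_{k-1}\ge1$. ∎

### A.4 Lemma 6.4

If the two polytopes are disjoint, some $c\in\mathbb R^K$ satisfies
$$c\cdot(z_v-e_v)>c\cdot w\qquad\text{for all }v\in V\text{ and all }w\in P_u-e_u .$$
Let $v$ maximize $c_v$ over $V$, and let $B$ be a base maximizing $c\cdot1_B$.

Since $u$ is not a loop, there is $b\in B$ such that $B-b+u$ is a base, with $b=u$ if $u\in B$. Then $w:=1_B-e_b$ lies in $P_u-e_u$. But $c\cdot1_B\ge c\cdot z_v$ and $c_b\le c_v$, so $c\cdot w\ge c\cdot(z_v-e_v)$. This is a contradiction. ∎

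### A.5 Lemma 6.5

**Smoothing.** The points averaged in Step 3 can have a slightly negative coordinate, so we first enlarge the domain of concavity. Define
$$\Sigma z:=(1-K\varepsilon)z+\varepsilon(z\cdot\mathbf 1)\mathbf 1,\qquad G(z_1,\dots,z_m):=F(\Sigma z_1,\dots,\Sigma z_m),$$
and let $\phi(q):=G(q,\dots,q)$. Applied to a distribution, $\Sigma$ replaces a draw by a uniform one with probability $K\varepsilon$. Therefore
$$|G-F|\le mK\varepsilon\quad\text{on }(\Delta_K)^m.\tag{3}$$

The map $\Sigma$ sends $\Delta^\varepsilon:=\{q:q\cdot\mathbf 1=1,\ q\ge-\varepsilon\mathbf 1\}$ into $\Delta_K$. If $z\cdot\mathbf 1=0$, then $\Sigma z=(1-K\varepsilon)z$. For such $z$ and all $q\in\Delta^\varepsilon$, it follows that
$$|G(z,q,\dots,q)|\le\|z\|_1,\qquad-\|z\|_1^2\le G(z,z,q,\dots,q)\le0.\tag{4}$$
On $\Delta^\varepsilon$, the function $\phi$ is thus concave, $m$-Lipschitz in $\ell_1$, and $[0,1]$-valued.

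For $0\le n\le N$, define
$$y_n:=y_{n,u_n},\qquad q_n:=\frac{y_n-e_{u_n}}{m-1}\in\Delta_K,\qquad\Gamma_n:=G(y_n-x,q_n,\dots,q_n).$$

**The loss is at most $-\Gamma_n$.** The tangent inequality for $\phi$ at $q_n$ gives
$$\begin{aligned}\phi(x/m)&\le\phi(q_n)+m\,G(x/m-q_n,q_n,\dots,q_n)\\&=G\big(x-(m-1)q_n,q_n,\dots,q_n\big)\\&=G(e_{u_n},q_n,\dots,q_n)-\Gamma_n.\end{aligned}\tag{5}$$

**The terms $\Gamma_n$ telescope.** Let
$$\tilde q_n:=q_n-\frac{\varepsilon(y_n-x)}{m-1}=\frac{(1-\varepsilon)(y_n-e_{u_n})+\varepsilon(x-e_{u_n})}{m-1}\in\Delta^\varepsilon.$$
We have $\|\tilde q_n-q_n\|_1\le2m\varepsilon/(m-1)\le4\varepsilon$. By Taylor's theorem and (4),
$$\phi(\tilde q_n)\ge\phi(q_n)-\frac{m\varepsilon}{m-1}\Gamma_n-8m(m-1)\varepsilon^2.$$

Steps 3 and 4 ensure that $\|q_{n+1}-\mathbb E[\tilde q_n\mid u_{n+1}]\|_1\le\varepsilon^2/(m-1)$. The Lipschitz bound and Jensen's inequality give
$$\phi(q_{n+1})\ge\mathbb E[\phi(\tilde q_n)\mid u_{n+1}]-\frac{m\varepsilon^2}{m-1}.$$
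Combining the last two displays and taking expectations,
$$\mathbb E[\Gamma_n]\ge\frac{m-1}{m\varepsilon}\,\mathbb E\big[\phi(q_n)-\phi(q_{n+1})\big]-8(m-1)^2\varepsilon-\varepsilon.$$
Since $\phi\in[0,1]$ and $N\ge\varepsilon^{-2}$, averaging over $n$ yields
$$\frac1N\sum_{n<N}\mathbb E[\Gamma_n]\ge-\big(2+8(m-1)^2\big)\varepsilon\ge-8m^2\varepsilon.$$

Now average (5) over $n$ and apply (3) to both sides. The total error is at most $8m^2\varepsilon+2mK\varepsilon\le10mK\varepsilon$, because $m\le K$. ∎

### A.6 Theorem 5.1

**Part (a).** The point $x'$ lies in the base polytope of $\mathcal M/u$, so the recursion is well defined and returns a base. At rank one, drawing from $x$ gives exactly $\Phi^F(x)$. At rank $m\ge2$, condition on $(u,x')$, apply induction to $F(e_u,\cdot)$, and then apply Lemma 6.5. The errors sum to at most $10M^2K\varepsilon=\delta$.

By Lemma 6.4, Step 3 with zero error is a feasible linear program in $(y_{n+1,u},\lambda_{n,u})$. The greedy algorithm optimizes linear functions over $P_u$. The ellipsoid method therefore solves the program, and writes $y_{n+1,u}$ as a convex combination of at most $K$ vertices of $P_u$, in polynomial time (Grötschel et al., 1988).

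Round the weights of this combination up or down to multiples of $1/\lceil MK/\varepsilon^2\rceil$, keeping their sum equal to one. The point stays in $P_u$ and moves by at most $\varepsilon^2$ in $\ell_1$. Its encoding length then does not grow with $n$. There are at most $MKN$ such programs in total.

**Part (b).** Suppose that $\mathcal B$ is the family of bases of a matroid. The output distribution of ROUND does not depend on $F$. Take a subsequential limit of these distributions as $\delta\to0$. It satisfies the inequality for all $[0,1]$-valued pseudo-concave $F$, and hence for all pseudo-concave $F$ by shifting and scaling.

Conversely, suppose that the distributions exist. The functions $\pm|\{j:a_j=i\}|$ are pseudo-concave, so the distribution for $x$ has mean $x$.

Let $1_B$ and $1_{B'}$ be the endpoints of an edge of the convex hull, and take $x=(1-\tau)1_B+\tau1_{B'}$. The only distribution on $\mathcal B$ with this mean gives probability $1-\tau$ to $B$ and $\tau$ to $B'$. The indicator of meeting $B'\setminus B$ is sum-max and hence pseudo-concave, so
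$$\tau\ge1-\left(1-\frac{\tau\,|B'\setminus B|}M\right)^M.$$
Letting $\tau\to0$ gives $|B'\setminus B|=1$.

Every edge is thus parallel to some $e_i-e_j$. By the theorem of Gelfand et al. (1987), a family of sets of equal size whose polytope has this property is the family of bases of a matroid. ∎

## B PROOF OF THEOREM 4.2

We hide a good set, in the manner of Nemhauser and Wolsey (1978). Let $m:=M-d+1$. For $0\le s<M$, define
$$w_s:=\max\Big\{1,\frac m{M-s}\Big\}.$$
For a set $S$ of size $M$, let
$$f_S(A):=|A\setminus S|+\sum_{s=0}^{|A\cap S|-1}w_s-1.$$

We first check that $f_S$ is pseudo-concave. Fix $Q$, and put $s:=|Q\cap S|$ and $n:=M-s$. The matrix $D^Q$ is block diagonal. It is zero on $Q$ and minus the identity outside $Q\cup S$.

On the $n$ elements of $S\setminus Q$, the diagonal entries are $-w_s$. If $n\ge2$, the off-diagonal entries are $w_{s+1}-w_s\ge0$, and every row of this block sums to
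$$(n-1)w_{s+1}-nw_s=\max\{n-1,m\}-\max\{n,m\}\le0 .$$
By diagonal dominance $D^Q\preceq0$, and Lemma 2.3 applies.

Let $L:=f_S(S)=d-2+mH_m$. Define $r_S:=f_S/L$ on nonempty sets and $r_S(\emptyset):=0$. Definition 2.1 does not involve the value at $\emptyset$, so $r_S$ is pseudo-concave. Since $w_s\ge1$, its values on sets of size at most $M$ lie in $[0,1]$.

Since $w_s=1$ for $s<d$, whenever $|A\cap S|\le d$ we have
$$r_S(A)=r_0(A):=\max\{|A|-1,0\}/L.$$
For $|A|\le M$, this value is at most $\beta_{M,d}$.

Now draw $S$ uniformly, independently of the learner's randomness, and run the learner on $r_0$. It evaluates at most $2T$ sets. Each meets $S$ in more than $d$ elements with probability at most
$$\binom M{d+1}\Big(\frac MK\Big)^{d+1}\le\Big(\frac{M^2}K\Big)^{d+1}.$$
If none does, the run on $r_S$ is identical and earns at most $\beta_{M,d}$ per trial. Otherwise it earns at most one per trial. The stated bound therefore holds on average over $S$, and hence for some $S$. ∎

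## C PROOF OF THEOREM 5.3

We combine three existing devices: the balanced exchanges of Wan and Zhang (2026), a potential in the style of Filmus and Ward (2014), and approximate stationarity by averaging iterates, as in Zhang et al. (2024). Inequality (1) and Lemma 6.2 replace submodularity.

**The walk.** For any bases $A$ and $B$, there is a bijection $h:A\to B$ such that every $A-a+h(a)$ is a base (Brualdi, 1969). It can be found by bipartite matching.

Write $x\in P$ as a convex combination of at most $K$ bases. A step from $A$ draws $B$ from this combination, draws $a$ uniformly from $A$, sets $o:=h(a)$, and moves to $A':=A-a+o$. Given $A$, the arm $a$ is uniform on $A$ and the arm $o$ has law $x/M$.

The joint law of $(a,o)$ is explicit, so we can also sample $a$ given $A$ and $o$. If $x_o=0$, we take any $a$ for which $A-a+o$ is a base.

**The linear reward.** Fix a reward function $r$ and a base $A$. Put $\omega_j:=1/(M+j+2)$. For $1\le j<M$, define
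$$\alpha_j:=\frac{(M-j)\omega_j+\frac32(j+1)\omega_{j+1}}M,\qquad\alpha'_j:=\frac{(j+1)\omega_{j+1}}{2M}.$$
Since $\omega_{j+1}\le\omega_j$, we have $\alpha_j+\alpha_j'\le1/M$. Let $Q_j$ be a uniform $j$-subset of $A-a$, and define
$$c_o(A):=\mathbb E\Big[\sum_{j=1}^{M-1}\big(\alpha_j\,r(o\mid Q_j)+\alpha'_j\,r(a\mid Q_j)\big)\,\Big|\,A,o\Big].$$
This expression involves only the independent sets $Q_j$, $Q_j+a$ and $Q_j+o$. The absolute values of their coefficients sum to at most two. Hence one feasible play gives an unbiased estimate of $c_o(A)$ of absolute value at most two.

**The comparator's linear reward.** For $2\le j\le M$, let $Z_j$ be a uniform $j$-subset of $A$. Fix $a$ and $o$. Splitting on whether $a\in Z_j$ and using (1),
$$\mathbb E[r(o\mid Z_j)]\le\frac{M-j}M\,\mathbb E[r(o\mid Q_j)]+\frac jM\,\mathbb E\Big[\tfrac32r(o\mid Q_{j-1})+\tfrac12r(a\mid Q_{j-1})\Big],$$
where the first term is absent for $j=M$. Multiplying by $\omega_j$ and summing gives
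$$c_o(A)\ge\sum_{j=2}^M\omega_j\,\mathbb E[r(o\mid Z_j)].$$
By Lemma 6.2 and monotonicity on nonempty sets, $\sum_{o\in S}r(o\mid Z_j)\ge(r(S)-r(A))/H_M$. Therefore
$$1_S\cdot c(A)\ge\frac W{H_M}\big(r(S)-r(A)\big).\tag{6}$$

**The learner's linear reward.** Let $\bar r_j(A)$ be the mean of $r$ over the $j$-subsets of $A$, and define
$$\Psi(A):=\sum_{j=1}^{M-1}\frac{M^2\alpha_j}{j+1}\,\bar r_{j+1}(A)\in[0,MH_M].$$
For one step of the walk from $A$, we have
$$\begin{aligned}\mathbb E[r(Q_j+o)-r(Q_j+a)]&=\frac M{j+1}\,\mathbb E[\bar r_{j+1}(A')-\bar r_{j+1}(A)],\\ \mathbb E[r(a\mid Q_j)]&=\bar r_{j+1}(A)-\bar r_j(A)\ge0.\end{aligned}$$
Since $o$ has law $x/M$, it follows that
$$\begin{aligned}x\cdot c(A)&=\mathbb E[\Psi(A')-\Psi(A)]+\sum_{j=1}^{M-1}M(\alpha_j+\alpha'_j)\big(\bar r_{j+1}(A)-\bar r_j(A)\big)\\&\le\mathbb E[\Psi(A')-\Psi(A)]+r(A).\end{aligned}\tag{7}$$

Now obtain $A$ by running the walk from a fixed base for a number of steps uniform in $\{0,\dots,T-1\}$. The expected drift of $\Psi$ telescopes and is at most $MH_M/T$. With $c:=\mathbb E[c(A)]$, inequalities (6) and (7) give
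$$(1_S-x)\cdot c\ge\frac W{H_M}\,r(S)-\Big(1+\frac W{H_M}\Big)\mathbb E[r(A)]-\frac{MH_M}T.\tag{8}$$

**The learner.** The theorem is trivial if $T\le MK^2$, so assume otherwise and let $\xi:=(MK^2/T)^{1/3}$. The learner maintains $x_t\in P$ and on trial $t$ generates $A$ from $x_t$ as above.

With probability $1-\xi$ it plays $A$ and sets $\hat c_t:=0$. Otherwise it picks $o$ uniformly from $[K]$ and uses its play to estimate $c_o(A)$. It then sets $\hat c_t$ to $(K/\xi)e_o$ times that estimate.

The vector $\hat c_t$ is unbiased for the vector $c_t$ that (8) associates with $r_t$ and $x_t$, and $\mathbb E\|\hat c_t\|_2^2\le4K^2/\xi$. The polytope $P$ has Euclidean diameter at most $\sqrt{2M}$. Updating $x_t$ by projected gradient ascent with the standard step size therefore gives
$$\mathbb E\sum_t(1_S-x_t)\cdot c_t\le2K\sqrt{2MT/\xi}.$$

Sum (8) over $t$ and divide by $1+W/H_M$. Exploration costs at most $\xi T$ in expected reward. The regret at ratio $W/(H_M+W)$ is thus at most
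$$2K\sqrt{2MT/\xi}+MH_M+\xi T=\mathcal O\big((MK^2)^{1/3}T^{2/3}\big).\qquad∎$$
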